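\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\Adj}{Adj}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Disc}{Disc}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ntn}[thm]{Notation}

\title{On Unavoidable Expression Swell in Fraction Free Matrix Inversion}
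\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fraction free methods, from Bareiss's elimination to Tonks's version of Strassen's inversion, invert a polynomial matrix by arithmetic on its entries, and cancel common factors to keep intermediate results small. We prove that no such method runs in time polynomial in the size of its input and output. Our model allows any number of ring operations, exact divisions, GCDs and factorisations of expanded polynomials in characteristic zero, chosen with full knowledge of the input. For even $n\ge4$ and $t\ge 3^{11}n^{10}$ we construct an $n\times n$ matrix over $\ZZ[x,y]$ of determinant $1$ whose entries, and those of its inverse, have at most $t$ terms. Computing any entry of the inverse in this model requires an intermediate polynomial with at least $(t/(3^{11}n^{10}))^{n/2+1}$ terms. The exponent $n/2+1$ is exact. Sparse interpolation inverts the same matrices in polynomial time. We prove corresponding bounds for degrees, determinants and linear systems.
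\end{abstract}

\section{Background}

Our matrices are $n\times n$ and have entries in a ring $K[x_1,\dots,x_m]$, where $K$ is a field. Polynomials are stored expanded, as lists of nonzero terms with exponents in binary, and $\#f$ is the number of terms of $f$. Degree means total degree, and the degree of a matrix is the largest degree of an entry. The \emph{top form} of a nonzero polynomial is its homogeneous part of highest degree. A matrix is \emph{$t$-sparse} if each entry has at most $t$ terms, and \emph{symbolic} if its entries are distinct variables. For even $n$, the four quadrants of a matrix $A$ are written $A_{i,j}$.

\subsection{Fraction Free Inversion}

Intermediate results in computer algebra are often much larger than either the question or the answer. One remedy is to find common factors and cancel them. Dodgson \cite{Dod66} and Bareiss \cite{Bar68} predict such factors in Gaussian elimination. For the block recursion of Strassen \cite{Str69} and of Bunch and Hopcroft \cite{BH74}, fraction free forms were given by Malaschonok \cite{Mal00} and by Tonks \cite{Ton19}. Divisions can also be avoided altogether \cite{Ber84}, and Villard \cite{Vil26} has recently done so with as few ring operations as a matrix product needs.

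A count of ring operations says nothing about the size of the operands, and that size is the subject of \cite{Ton19}. The intended inputs there are dense matrices of sparse multivariate polynomials, for which interpolation is set aside as unsuitable. If $A$ has degree $d$, the first fraction free Schur complement
\begin{equation}\label{eqn:delta}
\Delta=\Det(A_{1,1})A_{2,2}-A_{2,1}\Adj(A_{1,1})A_{1,2}
\end{equation}
has degree $(n/2+1)d$ in general. Tonks studies how cancelling the content of later matrices limits further growth, and leaves open whether the approach is feasible.

For a generic matrix the adjugate is itself huge, so large intermediate results are no fault of the method. The real test is a matrix whose inverse is small. Can some choice of formula, pivots and cancellations then keep \emph{every} intermediate result small? We show that none can, and we determine how large the results must become.

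\subsection{Direct Computations}

\begin{defn}\label{defn:direct}
A \emph{direct computation} from a list of inputs in $K[x_1,\dots,x_m]$ is a finite sequence of polynomials, each member of which is
\begin{enumerate}
\item an input or an element of $K$,
\item a $K$-linear combination of earlier members,
\item the product of two earlier members, or
\item a divisor of an earlier nonzero member.
\end{enumerate}
It \emph{computes} each of its members. Its \emph{swell} is the largest number of terms of a member, and its \emph{degree} is the largest degree of a member. A computation from a matrix has the entries as its inputs.
\end{defn}

The last rule covers exact quotients, GCDs, matrix contents and irreducible factors. There is no limit on the length, and the sequence may be tailored to the input. An algorithm may therefore choose its steps by inspecting terms, by tossing coins or by exhaustive search. Each of its runs is a direct computation as long as it \emph{produces} polynomials only by these four rules. This is true of expansion by minors and of all the fraction free and division free methods above, with any pivoting, any Strassen-like multiplication and any removal of content. Evaluation, truncation, extraction of terms and division with remainder lie outside the definition.

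\begin{remark}
Arithmetic on rational functions is covered at the price of a square root. If all numerators and denominators, in lowest terms, have at most $T$ terms, then cross multiplying and cancelling gives a direct computation of swell at most $2T^2$.
\end{remark}

\subsection{Results}

Let $n\ge4$ be even, let $K$ have characteristic zero, and put $c_0=3^{11}$. Consider matrices $A$ with $\Det(A)=1$, so that $\Adj(A)=A^{-1}$.

If $A$ and $A^{-1}$ are $t$-sparse and $t\ge c_0n^{10}$, then the least swell needed to compute $A^{-1}$ lies, in the worst case, between
\[
\left(\frac{t}{c_0n^{10}}\right)^{n/2+1}\qquad\text{and}\qquad (nt)^{n/2+1}
\]
(Theorems \ref{thm:terms} and \ref{thm:upper}). The lower bound holds in two variables. For $t=c_0n^{11}$, the input and the output have bit size polynomial in $n$, and interpolation finds the inverse in polynomial time. Every direct computation, however, contains a polynomial with more than $n^{n/2}$ terms. To our knowledge, no superpolynomial lower bound in terms of input and output size was known for this class of methods.

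If $A$ and $A^{-1}$ have degree at most $d$, then the least degree needed is, in the worst case, $(n/2+1-o(1))d$ for fixed $n$ and $d\to\infty$, again in two variables (Theorems \ref{thm:degree} and \ref{thm:upper}). So the degree seen in (\ref{eqn:delta}) is asymptotically the one that cannot be avoided.

For a $t$-sparse matrix whose determinant is a trinomial, the exact exponent for computing the determinant is $n$, as it is for a generic matrix (Theorem \ref{thm:terms}). For linear systems we obtain exponential bounds over every field (Theorem \ref{thm:cramer}).

\section{Analysis of Direct Computations}

The main obstacle is the fourth rule, since a lucky factorisation might reveal a variable and so give access to every polynomial in it. We build matrices for which no low degree polynomial in the entries factorises unexpectedly. A computation can then leave the low degree polynomials only by a multiplication, and that product is large.

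\subsection{Linear Systems}

We begin with a case in which the role of factorisation is easy to see.

\begin{thm}\label{thm:cramer}
Let $K$ be any field, $X$ a symbolic matrix, $\by$ a vector of $n$ further variables, and $\bb=X\by$. Every direct computation of an entry of the solution $\by$ from the entries of $X$ and $\bb$ contains a nonzero multiple of $\Det(X)$, and has swell at least $n!$. The same holds when $X$ is tridiagonal with $3n-2$ distinct variables, with $n!$ replaced by the $(n+1)$st Fibonacci number.
\end{thm}

\begin{proof}
Put $\delta=\Det(X)$. It is homogeneous and linear in each row and each column. In any factorisation, variables that share a row or column therefore belong to the same factor, so $\delta$ is irreducible in both cases. Let $R=K[X,\by]$ and $S=K[X,\bb]$. Cramer's rule gives $S[1/\delta]=R[1/\delta]$. By counting transcendence degrees, $S$ is a polynomial ring in its generators.

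Suppose no member is a nonzero multiple of $\delta$. We claim that all members lie in $S$, and only the fourth rule needs checking. Let $f\in S$ be a nonzero member and $p$ a prime factor of $f$ in $S$. Then $\delta\nmid p$ in $R$. Hence $p$ remains prime in $S[1/\delta]=R[1/\delta]$, and is irreducible in $R$. So every divisor of $f$ in $R$ lies in $S$, which proves the claim. No entry of $\by$ lies in $S$, because setting $X=0$ makes all of $S$ constant. This is a contradiction.

Thus some member is $g\delta$ with $g\ne0$. Each monomial $\mu$ of $\delta$ is the leading one for a lexicographic order that puts its variables first. If $\nu$ is the leading monomial of $g$ for that order, then $\mu\nu$ occurs in $g\delta$. Moreover $\mu'\nu'$ is strictly smaller for every other monomial $\mu'$ of $\delta$ and every monomial $\nu'$ of $g$. Different $\mu$ therefore give different monomials of $g\delta$. So $\#(g\delta)\ge\#\delta$, which is the number stated.
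\end{proof}

This argument separates the answer from the ring generated by the inputs. It cannot apply to the adjugate or the determinant, which belong to that ring. For these we separate the answer from the part of the ring that has low degree.

\subsection{Matrices with Small Inverses}\label{sect:param}

From now on $n=2r\ge4$, and $X$ is a symbolic $n\times n$ matrix. In Sections \ref{sect:param} and \ref{sect:nocancel} the field $K$ is algebraically closed. We first parametrise $\SL_n$ so that a matrix and its inverse both have bounded degree.

\begin{ntn}
Let $\be$ be the first unit vector of length $r$. Let $P,Q,V,W$ be $r\times r$ matrices of distinct variables, except that the first column of $W$ is $\be$. Let $Y=I+\be\by^{T}$, where $\by=(0,y_2,\dots,y_r)^T$. Write $u$ for the list of these $n^2-1$ variables, and put
\[
G=G(u)=
\begin{pmatrix}I&P\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\W&I\end{pmatrix}
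\begin{pmatrix}Y&0\\0&I\end{pmatrix}
\begin{pmatrix}I&Q\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\V&I\end{pmatrix}.
\]
\end{ntn}

Each factor has determinant $1$ and is inverted by negating its off-diagonal entries. So $G$ and $G^{-1}$ are $n^4$-sparse and have degree at most $5$.

\begin{lem}\label{lem:birational}
The ring $S$ generated over $K$ by the entries of $G$ is isomorphic, by $X\mapsto G$, to $K[X]/(\Det(X)-1)$. There is a nonzero $h\in S$ with $S[1/h]=K[u][1/h]$.
\end{lem}

\begin{proof}
Let $\FF$ be the fraction field of $S$. We show that $\FF=K(u)$. Multiplying out gives
\[
G_{2,2}=I+WYQ,\qquad G_{1,2}=YQ+PG_{2,2},\qquad G_{2,1}=WY+G_{2,2}V,
\]
and the upper left quadrant of $G^{-1}$ is $C=Y^{-1}+QW$. Both $C$ and $G_{2,2}$ have entries in $\FF$, and
\begin{equation}\label{eqn:similar}
W(YC)=G_{2,2}W .
\end{equation}
The vectors $C^k\be$ for $1\le k\le r$ are linearly independent, and so are the vectors $(YC)^k\be$. To see this, specialise to $Y=W=I$ with $I+Q$ a cyclic permutation matrix.

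By (\ref{eqn:similar}), $YC=C+\be\by^TC$ is similar to $G_{2,2}$. Hence
\[
\frac{\Det(\lambda I-G_{2,2})}{\Det(\lambda I-C)}
=1-\by^TC(\lambda I-C)^{-1}\be
=1-\sum_{k\ge1}(\by^TC^k\be)\lambda^{-k}.
\]
So every $\by^TC^k\be$ lies in $\FF$, and therefore so do the entries of $\by$. Next, (\ref{eqn:similar}) and $W\be=\be$ give $W(YC)^k\be=G_{2,2}^k\be$, which determines $W$ over $\FF$. Then $Q=(C-Y^{-1})W^{-1}$. Since $G_{2,2}$ is nonsingular, $P$ and $V$ are recovered from $G_{1,2}$ and $G_{2,1}$.

Thus $S$ has dimension $n^2-1$. The kernel of $X\mapsto G$ is then a prime of height one containing the irreducible polynomial $\Det(X)-1$, which must generate it. For $h$, take a common denominator of the variables $u$ written as fractions over $S$.
\end{proof}

\begin{lem}\label{lem:lowdegree}
Let $\LL$ be a field of rational functions over $K$.
\begin{enumerate}
\item A nonzero $F\in K[X]$ of degree less than $n$ does not vanish on all matrices of any one determinant $c\in K$.
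\item A nonzero $F\in K[X]$ of degree at most $\rho\le n$ does not vanish on all matrices of rank $\rho$.
\item An irreducible $F\in\LL[X]$ of degree less than $n$ is a prime or a unit in $\LL[X]/(\Det(X)-1)$.
\end{enumerate}
\end{lem}

\begin{proof}
The first part holds because $\Det(X)-c$ is irreducible of degree $n$.

For the second, a polynomial vanishing in rank $\rho$ also vanishes in lower rank. Choose a monomial of $F$ and set to zero the variables absent from it. The polynomial stays nonzero, and the matrix has at most $\rho$ nonzero entries, so its rank is at most $\rho$.

For the third, the coordinate ring of $\SL_n$ over $K$ has unique factorisation \cite{Pop74}. Our ring is a localisation of a polynomial ring over it, so it has unique factorisation too. Suppose $F\equiv F_1F_2$ modulo $\Det(X)-1$, with each $F_i$ of least degree in its class. Then $\Det(X)$ divides neither top form, since otherwise we could lower the degree. If $F_1F_2-F$ were a nonzero multiple of $\Det(X)-1$, it would have degree at least $n$. Its top form would then be that of $F_1F_2$, and would be divisible by the prime $\Det(X)$. So $F=F_1F_2$, and one factor is constant.
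\end{proof}

\subsection{Absence of Cancellations}\label{sect:nocancel}

\begin{ntn}\label{ntn:A}
Let $G'=G(u')$ be a copy of $G$ in new variables. Let $w$ be a nonzero homogeneous polynomial of positive degree in further variables $v$. Put
\[
A=G\,T\,G',\qquad T=\diag(z,1,\dots,1)+wJ,
\]
where $z$, $J$ and the rank $\rho$ of $J$ are chosen in one of two ways.
\begin{itemize}
\item In the \emph{inverse case}, $z=1$, $J=\left(\begin{smallmatrix}0&I\\0&0\end{smallmatrix}\right)$ and $\rho=n/2$. A \emph{target} is any entry of $\Adj(A)$.
\item In the \emph{determinant case}, $z$ is a new variable, $J$ has ones on the superdiagonal and zeros elsewhere, and $\rho=n-1$. The \emph{target} is $\Det(A)$.
\end{itemize}
Let $R$ be the polynomial ring over $K$ in all these variables, and let
\[
\cP=\{F(A): F\in K[X],\ \deg F\le\rho\}.
\]
\end{ntn}

In both cases $\Det(A)=z$. In the inverse case $J^2=0$, so that
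\begin{equation}\label{eqn:inverse}
\Adj(A)=A^{-1}=G'^{-1}(I-wJ)G^{-1}.
\end{equation}

\begin{thm}\label{thm:structure}
Let $F\in K[X]$ be nonzero, of degree $k\le\rho$.
\begin{enumerate}
\item $F(A)=\sum_{j\le k}g_jw^j$, where the $g_j$ do not involve $v$ and $g_k\ne0$.
\item If $F$ is irreducible, then $F(A)$ is irreducible in $R$.
\end{enumerate}
Moreover no target lies in $\cP$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:birational}, a polynomial identity that holds for $G$ or $G'$ holds with any element of $\SL_n$ in its place. We also use that $\SL_n\times\SL_n$, acting on both sides, is transitive on the matrices of any fixed rank below $n$.

Expanding in powers of $w$ shows that $g_k$ is the top form of $F$ evaluated at $GJG'$. If it were zero, that form would vanish on all matrices of rank $\rho$, contrary to Lemma \ref{lem:lowdegree}(2). This proves the first part.

For the second part, $F(A)$ is nonconstant by the first. Suppose $F(A)=f_1f_2$ with both factors nonconstant. Let $\LL$ be the field of rational functions in all variables other than $u$. Since $TG'$ is invertible over $\LL$, the polynomial $F(XTG')$ is irreducible in $\LL[X]$, and its degree is less than $n$. By Lemma \ref{lem:lowdegree}(3), its image $F(A)$ is a prime or a unit in $\LL\otimes_K S$. The same is then true in
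\[
(\LL\otimes_KS)[1/h]=\LL[u][1/h].
\]
So one factor, say $f_1$, is a unit of this ring. Let $q\in R$ be an irreducible factor of $f_1$. By Gauss's lemma, either $q$ divides $h$, and so involves only $u$, or $q$ does not involve $u$.

If $q$ involves only $u$, choose a zero $u_0$ of $q$ and set $v=0$, $z=1$. Then $F(G(u_0)G')=0$, so $F$ vanishes on $\SL_n$. If $q$ does not involve $u$ and has a zero with $z\ne0$, specialise to that zero. Then $F(GB)=0$ for a nonsingular constant matrix $B$, so $F$ vanishes on all matrices of determinant $\Det(B)$. The remaining possibility is that we are in the determinant case and $q$ is a scalar multiple of $z$. Setting $z=0$ and $v=0$ then shows that $F$ vanishes on all matrices of rank $n-1$, and hence on all singular matrices. Each possibility contradicts Lemma \ref{lem:lowdegree}(1).

Finally, a target is $F_0(A)$, where $F_0$ is a cofactor or the determinant of $X$, and $\deg F_0>\rho$. Suppose it equals $F_1(A)$ with $\deg F_1\le\rho$, and set $v=0$. In the inverse case $F_0-F_1$ has degree $n-1$ and vanishes on $\SL_n$. In the determinant case it is nonzero and vanishes on all nonsingular matrices. Both are impossible.
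\end{proof}

We state the consequence in a form that survives a substitution for the variables. The identity map is one admissible choice of $\sigma$.

\begin{thm}\label{thm:barrier}
Let $D\ge2n\deg A$. Let $\sigma$ be a $K$-algebra homomorphism from $R$ to a polynomial ring over $K$ that sends irreducible polynomials of degree at most $D$ to irreducible polynomials. Every direct computation from $\sigma(A)$ of the image of a target has a member $\sigma(f)$, where $\deg f\le D$ and
\begin{equation}\label{eqn:witness}
f=\sum_{j\le k}g_jw^j,\qquad k\ge\rho+1,\qquad g_k\ne0,
\end{equation}
and the $g_j$ do not involve $v$.
\end{thm}

\begin{proof}
Factorising into irreducibles shows that $\sigma$ is injective on polynomials of degree at most $D$. So the image of a target is not in $\sigma(\cP)$. Consider the first member of the computation outside $\sigma(\cP)$.

The set $\sigma(\cP)$ is a vector space containing the inputs and the constants. It also contains every divisor of each of its nonzero elements. Indeed, if $\deg F\le\rho$ and $F$ has irreducible factors $F_i$, then each $\sigma(F_i(A))$ is irreducible by Theorem \ref{thm:structure}. Every divisor of $\sigma(F(A))$ is thus a scalar times a product of some of these.

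The member in question is therefore a product $\sigma(F_1(A))\,\sigma(F_2(A))$. Here $F_1,F_2$ are nonzero and have degree at most $\rho$, while $\deg F_1+\deg F_2>\rho$. Take $f=F_1(A)F_2(A)$ and apply Theorem \ref{thm:structure}(1) to each factor.
\end{proof}

\subsection{Reduction to Two Variables}

The ordinary Kronecker substitution creates new factors, so it cannot serve as $\sigma$. We construct a substitution by bivariate trinomials that creates none, and whose exponents have polynomially many bits. Here $K=\CC$. We use three classical results.

\begin{itemize}
\item \emph{Landau's theorem} (see \cite{Ahl38} for a better constant). If $\ell$ is holomorphic on a disc of centre $\tau$ and radius $\eta$, and $\ell'(\tau)\neq0$, then its image contains a disc of radius $\eta|\ell'(\tau)|/16$.
\item \emph{Bertini's theorem} \cite[Theorem 3.3.1]{Laz04}. Under a dominant morphism from an irreducible variety to $\CC^M$, the preimage of a general line is irreducible.
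\item \emph{Ruppert's theorem} \cite{Rup86}, as stated in \cite[Theorem 1]{BCN09}. For $k\ge2$ there are polynomials of degree at most $k^2-1$ in the coefficients of a bivariate polynomial of degree at most $k$, which all vanish exactly when it is reducible or has degree less than $k$.
\end{itemize}

\begin{lem}\label{lem:toric}
Let $H\in\CC[x,y,\xi]$ have degree at most $\delta$, and be monic of positive degree in $x$. Suppose that $H(x,y_0,\xi)$ is irreducible for all but finitely many $y_0\in\CC$, and that $\Disc_xH$ does not vanish identically at $\xi=0$. Then $H(x,y,y^E)$ is irreducible for every integer $E\ge100\delta^6$.
\end{lem}

\begin{proof}
The roots of $H$ form a covering of the $(y,\xi)$-plane away from a branch curve, and this covering is connected over a general line $y=y_0$. We deform enough of such a line onto the curve $\xi=y^E$ without crossing the branch curve.

\emph{Step 1: the branch curve has bounded slope in logarithmic coordinates.} Put
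\[
\nu=\delta^2,\qquad \eta=\frac{\pi}{4\nu^2},\qquad \Lambda=64\nu^3.
\]
Let $B(y,\xi)$ be the squarefree part of $\Disc_xH$, so $\deg B\le\nu$. The polynomial $B(y,0)\Res_\xi(B,\partial_\xi B)$ is nonzero and has at most $2\nu^2$ roots. (Omit the resultant if $B$ does not involve $\xi$.) Some open sector of angle $4\eta$ contains none of them. Write this sector as $y=\exp\tau$ with $|\im\tau-\theta|<2\eta$. On this strip the roots of $B(\exp\tau,\xi)$ are simple, nonzero and constant in number. They can therefore be written $\exp\ell_j(\tau)$, for holomorphic functions $\ell_j$ no two of which are congruent modulo $2\pi i$ at any point.

Suppose $\ell_j$ is nonconstant. Then $\exp\ell_j$ is a root of an irreducible factor $B_1$ of $B$ such that $B_1(y,c)$ is a nonzero polynomial for every $c\in\CC$. As $\exp$ is injective on the strip, $\exp\ell_j$ takes each value at most $\nu$ times. So the image of $\ell_j$ contains no disc of radius greater than $\pi\nu$. Landau's theorem gives
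\begin{equation}\label{eqn:slope}
|\ell_j'(\tau)|\le16\pi\nu/\eta=\Lambda\qquad\text{for }|\im\tau-\theta|<\eta ,
\end{equation}
and this also holds for constant $\ell_j$.

Let $\Omega=\{(\tau,\zeta)\in\CC^2:|\im\tau-\theta|<\eta\}$, and let $\cB\subset\Omega$ be the union of the graphs $\zeta=\ell_j(\tau)+2\pi ik$ for $k\in\ZZ$. The roots of $H(x,\exp\tau,\exp\zeta)$ form a finite covering of $\Omega\setminus\cB$, with period $2\pi i$ in $\zeta$. Modulo this period, the graphs are finitely many disjoint closed sets. By (\ref{eqn:slope}) and a partition of unity, there is a smooth function $\phi:\Omega\to\CC$ with the same period, such that $|\phi|\le\Lambda$ everywhere and $\phi=\ell_j'(\tau)$ on the graphs belonging to $\ell_j$. For any smooth complex valued $\alpha$, the vector field
\begin{equation}\label{eqn:flow}
\dot\tau=\alpha,\qquad\dot\zeta=\phi\,\alpha
\end{equation}
is tangent to $\cB$. Each of its trajectories therefore lies in $\cB$ or avoids $\cB$. Put $\gamma=\zeta-E\tau$, so that $\dot\gamma=(\phi-E)\alpha$.

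\emph{Step 2: making $\re\gamma$ zero.} Choose $\tau_0$ with $\im\tau_0=\theta$ and $H(x,\exp\tau_0,\xi)$ irreducible. Consider the two real planes
\[
\Pi_0=\{\tau=\tau_0\},\qquad \Pi=\{\im\tau=\theta,\ \re\gamma=0\}.
\]
Modulo the period, $\Pi_0\setminus\cB$ is the cylinder $\{\xi\neq0\}$ with finitely many punctures. The covering is connected over it, because an irreducible complex curve remains connected after finitely many points are removed. The covering is trivial near the end $\xi=0$, because $B(\exp\tau_0,0)\ne0$.

Take $\alpha=1$ in (\ref{eqn:flow}). This flow preserves $\im\tau$ and exists for all time, and $\re\dot\gamma\le\Lambda-E<0$. Every trajectory with $\im\tau=\theta$ thus meets each of $\Pi_0$ and $\Pi$ exactly once, transversally. Sliding along trajectories gives a homeomorphism $\Pi_0\to\Pi$ that respects the period and $\cB$. Its restriction to $\Pi_0\setminus\cB$ is homotopic to the inclusion, within $\Omega\setminus\cB$ and compatibly with the period. Homotopic maps pull a covering back to isomorphic coverings. So, modulo the period, $\Pi\setminus\cB$ is also a cylinder with finitely many punctures, over which the covering is connected and is trivial near one end.

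Use $\re\tau$ and $\psi=\im\gamma$ as coordinates on $\Pi$. Choose $\psi_0\in(-2\pi,0)$ such that the line $\psi=\psi_0$ contains no puncture. Let $Z$ be the band $\psi_0<\psi<\psi_0+2\pi$ in $\Pi\setminus\cB$. Adding a point at the trivial end turns the punctured cylinder into a punctured plane, to which the covering extends. The band $Z$ is this punctured plane with a closed ray removed, and the ray avoids the punctures. The fundamental group of $Z$ therefore maps onto that of the punctured plane, and the covering is connected over $Z$.

\emph{Step 3: making $\gamma$ zero.} From a point of $Z$ with $\gamma=i\psi$, follow (\ref{eqn:flow}) for unit time with $\alpha=i\psi/(E-\phi)$, holding $\psi$ at its initial value. Since $|\psi|<2\pi$ and $E\ge100\nu^3$,
\[
|\dot\tau|\le\frac{2\pi}{E-\Lambda}\le\frac{\pi}{18\nu^3}<\eta .
\]
So the trajectory stays in $\Omega\setminus\cB$. As $\dot\gamma=-i\psi$, it ends in $\Gamma=\{\zeta=E\tau\}$. It depends continuously on its starting point. Hence the inclusion of $Z$ is homotopic to a map $Z\to\Gamma\setminus\cB$, and the covering pulled back by this map is connected.

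On $\Gamma$ we have $\xi=y^E$. A proper factorisation of the monic polynomial $H(x,y,y^E)$ would split the covering over $\Gamma\setminus\cB$ into two coverings of positive degree, and would split its pullback likewise. So there is no such factorisation.
\end{proof}

\begin{thm}\label{thm:kronecker}
For $M,D\ge1$ put $\beta=(D+1)^{3(M+1)}$, and let
\[
a_i=(D+1)^i,\qquad b_i=\beta^{i-1},\qquad c_i=\beta^{M+i-1}\qquad(1\le i\le M).
\]
For an integer $E\ge100\beta^{12M}$ define $\sigma:\CC[s_1,\dots,s_M]\to\CC[x,y]$ by
\[
\sigma(s_i)=x^{a_i}+y^{b_i}+y^{c_i+E}.
\]
Let $f$ be nonzero of degree at most $D$. Then $\#\sigma(f)\ge\#f$ and $\deg\sigma(f)\ge E\deg f$. If $f$ is irreducible, so is $\sigma(f)$.
\end{thm}

\begin{proof}
Setting $y=0$ in $\sigma(f)$ leaves $f(x^{a_1},\dots,x^{a_M})$, which has exactly $\#f$ terms. Next, $\sigma(f)=H(x,y,y^E)$, where $H$ is obtained from $f$ by $s_i\mapsto x^{a_i}+y^{b_i}+\xi y^{c_i}$. Its degree is at most $D(c_M+1)\le\delta$, where $\delta=\beta^{2M}$. The coefficient of $\xi^{\deg f}$ in $H$ is the top form of $f$ evaluated at the $y^{c_i}$, and is nonzero because $\beta>D$. Since $E>\delta$, putting $\xi=y^E$ merges no terms. This gives the degree bound.

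Now let $f$ be irreducible. So is $\tilde f(x,s)=f(x^{a_1}+s_1,\dots,x^{a_M}+s_M)$, being its image under an automorphism of $\CC[x,s]$. Since $a_i\ge2$, each monomial of $f$ contributes a polynomial whose top form is a power of $x$, and these powers are distinct. After scaling $f$, the top form of $\tilde f$ is therefore $x^k$, with $2\le k<(D+1)^{M+1}$. For all $p,q\in\CC^M$, the polynomial $\tilde f(x,p+\xi q)$ is then monic in $x$ and has degree $k$.

The discriminant $\Disc_x\tilde f\in\CC[s]$ is nonzero and has degree at most $k^2$. For general $p,q$, it follows that $\tilde f(x,p+\xi q)$ is squarefree. It is then irreducible, by Bertini's theorem for the projection from $\tilde f=0$ to $s$-space. So one of Ruppert's polynomials, evaluated at its coefficients, is a nonzero polynomial in $p,q$ of degree at most $k(k^2-1)$. Multiply this by $(\Disc_x\tilde f)(p)$ and call the product $\Upsilon(p,q)$.

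We have $\deg\Upsilon<(k+1)^3\le\beta$. The exponents $b_i,c_i$ are the first $2M$ powers of $\beta$, so $\Upsilon$ stays nonzero under $p_i=y^{b_i}$, $q_i=y^{c_i}$. The same substitution turns $\tilde f(x,p+\xi q)$ into $H$. Both hypotheses of Lemma \ref{lem:toric} follow, and $E\ge100\delta^6$.
\end{proof}

The least admissible $E$ has $\bigO(M^2\log(D+1))$ bits.

\subsection{Exact Size of Intermediate Results}

A direct computation in characteristic zero involves only finitely many coefficients, and the field they generate embeds in $\CC$. For inputs with integer coefficients, a lower bound over $\CC$ therefore holds over every field of characteristic zero. Recall that $c_0=3^{11}$.

\begin{thm}\label{thm:terms}
Let $n\ge4$ be even and $t\ge c_0n^{10}$. In time polynomial in $t$ one can construct $t$-sparse $n\times n$ matrices $A_{\rm inv}$ and $A_{\rm det}$ over $\ZZ[x,y]$ with the following properties, over any field of characteristic zero.
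\begin{enumerate}
\item $\Det(A_{\rm inv})=1$, and $A_{\rm inv}^{-1}$ is $t$-sparse with bit size polynomial in $t$. Every direct computation from $A_{\rm inv}$ of any entry of its inverse has swell at least $(t/(c_0n^{10}))^{n/2+1}$.
\item $\Det(A_{\rm det})$ has three terms. Every direct computation of it from $A_{\rm det}$ has swell at least $(t/(c_0n^{10}))^{n}$.
\end{enumerate}
\end{thm}

\begin{proof}
Put $N=\lfloor t/(c_0n^9)\rfloor\ge n$, and take $w=v_1+\dots+v_N$ in either case of Notation \ref{ntn:A}. The entries of $T$ have $n+\rho N\le nN$ terms in total. So $A$ is $n^9N$-sparse and has degree at most $11$. By (\ref{eqn:inverse}), the same holds for $A^{-1}$ in the inverse case.

Take $\sigma$ from Theorem \ref{thm:kronecker}, with $M<2n^2+N$ the number of variables, $D=22n$, and $E$ least possible. Let $A_{\rm inv}$ and $A_{\rm det}$ be $\sigma(A)$ in the two cases. A monomial of degree at most $11$ maps to at most $c_0$ terms, and $\sigma(z)$ is $1$ or a trinomial. This proves the claims about sparsity and determinants. The exponents have $\bigO(M^2\log n)$ bits, so $\sigma(A)$, and $\sigma(A^{-1})$ in the inverse case, can be expanded in time polynomial in $t$.

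By Theorem \ref{thm:barrier}, the computation has a member $\sigma(f)$ with $f$ as in (\ref{eqn:witness}). The part of $f$ of degree $k$ in $v$ is $g_kw^k$. Hence
\[
\#\sigma(f)\ge\#f\ge\#(w^k)=\binom{N+k-1}{k}\ge\binom{N+\rho}{\rho+1}
\ge\frac{N^{\rho+1}}{(\rho+1)!}\ge\left(\frac{2N}{n+1}\right)^{\rho+1}.
\]
The last step uses $j!\le((j+1)/2)^j$ and $\rho+1\le n$. Finally $N\ge\frac{n}{n+1}\cdot\frac{t}{c_0n^9}$ and $2n^2\ge(n+1)^2$, so $2N/(n+1)\ge t/(c_0n^{10})$.
\end{proof}

\begin{remark}\label{rmk:many}
These bivariate matrices have exponentially large degree, but large degree is not the cause of the swell. With $\sigma$ the identity, the same proof gives matrices of degree at most $11$ in fewer than $2n^2+t$ variables, and both bounds hold with $c_0$ replaced by $1$. This version also holds in characteristic greater than $2n$. Indeed we may pass to the algebraic closure, and the proof of Theorem \ref{thm:barrier} gives $k\le2\rho<2n$, so no coefficient of $w^k$ vanishes.
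\end{remark}

\begin{thm}\label{thm:degree}
Let $n\ge4$ be even and $\epsilon>0$. For all sufficiently large $d$ there is an $n\times n$ matrix over $\ZZ[x,y]$ of determinant $1$ such that it and its inverse have degree at most $d$, while every direct computation of an entry of the inverse in characteristic zero has degree at least $(n/2+1-\epsilon)d$.
\end{thm}

\begin{proof}
Use the inverse case with $w=v_1^\kappa$, so that $A$ and $A^{-1}$ have degree at most $\kappa+10$. Take $\sigma$ from Theorem \ref{thm:kronecker} with $D=2n(\kappa+10)$ and $E=\lfloor d/(\kappa+10)\rfloor-c_M$, which is admissible for large $d$. Then $\sigma(A)$ and its inverse have degree at most $d$. The member supplied by Theorem \ref{thm:barrier} has degree at least $E\kappa(n/2+1)$. As $d\to\infty$, the ratio $E\kappa/d$ tends to $\kappa/(\kappa+10)$. Choose $\kappa$ large first, and then $d$.
\end{proof}

Expansion by minors computes the determinant of any $t$-sparse matrix with swell at most $n!\,t^n$, so the exponent $n$ in Theorem \ref{thm:terms} is exact. The same method shows that $n/2+1$ is exact for inversion.

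\begin{thm}\label{thm:upper}
Let $n$ be even, and let $A$ be a polynomial matrix over any field with $\Det(A)=1$. Suppose $A$ and $A^{-1}$ are $t$-sparse and have degree at most $d$. Then $A^{-1}$ has a direct computation, without the fourth rule, of swell at most $(nt)^{n/2+1}$ and degree at most $(n/2+1)d$.
\end{thm}

\begin{proof}
By Jacobi's identity, each minor of $A$ of order $k$ is, up to sign, a minor of $A^{-1}$ of order $n-k$. One of these orders is at most $n/2$. So every minor of $A$ has at most $(n/2)!\,t^{n/2}$ terms and degree at most $nd/2$. Compute all minors in increasing order, each by expansion along a row. Every intermediate result is a signed sum of at most $n$ products of an entry and a minor.
\end{proof}

\begin{remark}
Two variables cannot be reduced to one. If some input $a\in K[x]$ is nonconstant, then $x$ is a divisor of $a-a(0)$. A direct computation can then assemble any answer term by term, with no swell beyond the input and the output.
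\end{remark}

\section{Other methods}

Methods that look inside the entries escape our bounds. The next statement is an application of known sparse interpolation techniques, namely reduction modulo $x^p-1$ \cite{GS09} and recovery of exponents from a derivative \cite{Hua19}. We include the proof to complete the comparison.

\begin{thm}\label{thm:interp}
Given a matrix $A$ over $\ZZ[x_1,\dots,x_m]$, and a bound $t$ on the number of terms of $\Det(A)$ and of each entry of $\Adj(A)$, these polynomials can be computed deterministically in time polynomial in $t$ and the bit size of $A$.
\end{thm}

\begin{proof}
An ordinary Kronecker substitution reduces to one variable $x$, with all inputs and outputs of degree less than $2^\lambda$, where $\lambda$ is polynomial in the input size. Let $f$ be one of the outputs. For each of the first $t^2\lambda$ primes $p$, reduce $A$ modulo $(x^p-1)^2$ using
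\[
x^{pq+j}\equiv x^j\bigl(1+q(x^p-1)\bigr).
\]
The result has degree less than $2p$, so its determinant and adjugate can be found in polynomial time by dense evaluation and interpolation. This yields $f$ modulo $(x^p-1)^2$, and hence both $f$ and $xf'$ modulo $x^p-1$.

Fewer than $t^2\lambda$ primes divide a difference of two distinct exponents of $f$. So some of our primes keep all exponents distinct, and these are the ones for which $f\bmod(x^p-1)$ has the most terms. For such a prime, a term $cx^k$ of $f$ appears in the two residues as $cx^{k\bmod p}$ and $kcx^{k\bmod p}$. This determines $c$ and $k$.
\end{proof}

In particular, the matrices $A_{\rm inv}$ with $t=c_0n^{11}$ are inverted in time polynomial in $n$. For dense univariate matrices, inversion is already possible in time nearly linear in the generic output size \cite{ZLS15}, again by working with coefficients.

Gentleman and Johnson \cite{GJ76} and Horowitz and Sahni \cite{HS75} analyse the cost of particular determinant algorithms on polynomial entries, as \cite{Ton19} does for the block recursion. Castro, Giusti, Heintz, Matera and Pardo \cite{CGHMP03} prove exponential bounds for a general class of elimination procedures. Their problems are nonlinear, and their bounds concern the representation of the output.

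The closest arguments in spirit come from proof complexity, where degree bounds yield size bounds \cite{IPS99} and replacing a variable by a sum of new variables is a familiar device. Linear degree is known to be necessary for deriving $BA=I$ from $AB=I$ in the polynomial calculus \cite{GGPS23} and by sums of squares \cite{KY26}. Those results concern derivations from equations. Ours concern computation from given polynomials, with free passage to divisors.

The matrix $G$ is related to Urschel's expression of the elements of $\SL_{2r}$ as products of six block unitriangular matrices \cite{Urs23}. The recovery of $\by$ in Lemma \ref{lem:birational} is the pole placement argument of control theory.

Lemma \ref{lem:toric} is a quantitative case of the toric Bertini theorem of Zannier \cite{Zan10} and of Fuchs, Mantova and Zannier \cite{FMZ18}. Their theorem is more general, but the bounds uniform in the coefficients are described in \cite{FMZ18} as highly iterated exponentials. We need a polynomial bound to keep the input short. Dutta, Sinhababu and Thierauf \cite{DST24} combine effective irreducibility with Kronecker substitution to preserve irreducible polynomials of constant degree under a map to three variables. The proof of Theorem \ref{thm:kronecker} uses the same combination before it applies Lemma \ref{lem:toric}.

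\section{Conclusions and Further Questions}

The growth studied in \cite{Ton19} belongs to the whole class of fraction free methods. In characteristic zero and with two or more variables, no choice of formula, pivoting or cancellation brings their worst case cost within a polynomial of the size of the input and output. For matrices of even size $n\geq 4$ and determinant $1$, the unavoidable growth is governed by $n/2+1$, both as a factor in the degree and as an exponent in the number of terms. On some dense matrices of sparse polynomials, interpolation is therefore faster than every direct method by a factor exponential in $n$. These are worst case results, and the constants in Theorem \ref{thm:terms} are too large to say anything about small instances.

\medskip
\noindent We leave the following questions open:
\begin{itemize}
\item Does the bound for inversion hold in small characteristic, where high powers of a polynomial can be sparse? Theorem \ref{thm:cramer} holds over every field, but Remark \ref{rmk:many} needs characteristic zero or greater than $2n$, and our reduction to two variables needs characteristic zero.
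\item Is exponential swell still unavoidable for some matrices that have, together with their inverses, a bounded number of terms in each entry?
\item Does the bound for inversion persist when polynomials are stored as products of expanded factors? For linear systems it does, since one of the stored factors must be a multiple of $\Det(X)$.
\end{itemize}

\begin{thebibliography}{CGHMP03}
\small
\bibitem[Ahl38]{Ahl38} L. V. Ahlfors. An extension of Schwarz's lemma. \emph{Trans. Amer. Math. Soc.} 43 (1938).
\bibitem[Bar68]{Bar68} E. H. Bareiss. Sylvester's identity and multistep integer-preserving Gaussian elimination. \emph{Math. Comp.} 22 (1968).
\bibitem[BCN09]{BCN09} L. Bus\'e, G. Ch\`eze and S. Najib. Noether's forms for the study of non-composite rational functions and their spectrum. arXiv:0906.2925.
\bibitem[Ber84]{Ber84} S. J. Berkowitz. On computing the determinant in small parallel time using a small number of processors. \emph{Inform. Process. Lett.} 18 (1984).
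\bibitem[BH74]{BH74} J. R. Bunch and J. E. Hopcroft. Triangular factorization and inversion by fast matrix multiplication. \emph{Math. Comp.} 28 (1974).
\bibitem[CGHMP03]{CGHMP03} D. Castro, M. Giusti, J. Heintz, G. Matera and L. M. Pardo. The hardness of polynomial equation solving. \emph{Found. Comput. Math.} 3 (2003).
\bibitem[Dod66]{Dod66} C. L. Dodgson. Condensation of determinants. \emph{Proc. Roy. Soc. London} 15 (1866).
\bibitem[DST24]{DST24} P. Dutta, A. Sinhababu and T. Thierauf. Derandomizing multivariate polynomial factoring for low degree factors. arXiv:2411.17330.
\bibitem[FMZ18]{FMZ18} C. Fuchs, V. Mantova and U. Zannier. On fewnomials, integral points and a toric version of Bertini's theorem. \emph{J. Amer. Math. Soc.} 31 (2018).
\bibitem[GGPS23]{GGPS23} N. Galesi, J. A. Grochow, T. Pitassi and A. She. On the algebraic proof complexity of Tensor Isomorphism. \emph{Proc. CCC} (2023).
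\bibitem[GJ76]{GJ76} W. M. Gentleman and S. C. Johnson. Analysis of algorithms, a case study: determinants of matrices with polynomial entries. \emph{ACM Trans. Math. Software} 2 (1976).
\bibitem[GS09]{GS09} S. Garg and \'E. Schost. Interpolation of polynomials given by straight-line programs. \emph{Theoret. Comput. Sci.} 410 (2009).
\bibitem[HS75]{HS75} E. Horowitz and S. Sahni. On computing the exact determinant of matrices with polynomial entries. \emph{J. ACM} 22 (1975).
\bibitem[Hua19]{Hua19} Q.-L. Huang. Sparse polynomial interpolation over fields with large or zero characteristic. \emph{Proc. ISSAC} (2019).
\bibitem[IPS99]{IPS99} R. Impagliazzo, P. Pudl\'ak and J. Sgall. Lower bounds for the polynomial calculus and the Gr\"obner basis algorithm. \emph{Comput. Complexity} 8 (1999).
\bibitem[KY26]{KY26} D. Kunisky and X. Yu. The sum-of-squares complexity of linear-algebraic principles. arXiv:2611.05250.
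\bibitem[Laz04]{Laz04} R. Lazarsfeld. \emph{Positivity in Algebraic Geometry I}. Springer, 2004.
\bibitem[Mal00]{Mal00} G. I. Malaschonok. Effective matrix methods in commutative domains. In \emph{Formal Power Series and Algebraic Combinatorics}. Springer, 2000.
\bibitem[Pop74]{Pop74} V. L. Popov. Picard groups of homogeneous spaces of linear algebraic groups and one-dimensional homogeneous vector bundles. \emph{Math. USSR Izv.} 8 (1974).
\bibitem[Rup86]{Rup86} W. Ruppert. Reduzibilit\"at ebener Kurven. \emph{J. Reine Angew. Math.} 369 (1986).
\bibitem[Str69]{Str69} V. Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.} 13 (1969).
\bibitem[Ton19]{Ton19} Z. Tonks. On fast matrix inversion via fast matrix multiplication. arXiv:1901.00904.
\bibitem[Urs23]{Urs23} J. Urschel. Representing the special linear group with block unitriangular matrices. \emph{Illinois J. Math.} 67 (2023).
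\bibitem[Vil26]{Vil26} G. Villard. On computing the determinant over a ring. arXiv:2611.07786.
\bibitem[Zan10]{Zan10} U. Zannier. Hilbert irreducibility above algebraic groups. \emph{Duke Math. J.} 153 (2010).
\bibitem[ZLS15]{ZLS15} W. Zhou, G. Labahn and A. Storjohann. A deterministic algorithm for inverting a polynomial matrix. \emph{J. Complexity} 31 (2015).
\end{thebibliography}

\end{document}
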